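\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{^\top}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fj}{\mathfrak{j}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\px}{\mathsf{x}}
\newcommand{\be}{\mathsf{e}}

\title{How a Slowly Moving Target Can Reshape\\ a Circular-Variance Encirclement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pichierri, Carnevale, Sforni, and Notarstefano encircle a target by maximizing the circular variance of the robots' bearings with an event-triggered distributed feedback law. We study how much of the formation survives when the target moves, for the encirclement cost alone and without a safety filter. For every team of at least five robots, essentially one number survives in the slow-target limit: the sum of the distances to the target. Any two balanced formations with the same sum, outside a set of codimension two, are joined by a closed target path inside an arbitrarily small disc. The two target coordinates thus control all the other $2N-3$ degrees of freedom of $N$ robots. The bound on the team size and the codimension are sharp. The same steering is achieved to any accuracy in the full closed loop, with robot dynamics and triggered communication, provided that the optimization gain is small and that the triggering parameter and the target speed are small enough for the chosen maneuver. The cost stays arbitrarily close to its global minimum throughout.
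\end{abstract}

\begin{IEEEkeywords}
Multi-Robot Systems; Distributed Feedback Optimization; Target Encirclement; Nonholonomic Controllability.
\end{IEEEkeywords}

\section{Introduction}

A team can surround a target without assigning a place to each robot. It suffices to ask that the unit vectors from the target to the robots sum to zero. Such formations are called balanced, and they form a continuum. We show that a moving target can decide which of them the team occupies.

\paragraph*{Related Work}
Balancing by a gradient law is classical in collective motion~\cite{sepulchre}. Pichierri et al.~\cite{source} cast it as an aggregative optimization problem~\cite{li}, and address it with an event-triggered version of the feedback law in~\cite{carnevale}. Their theorem concerns time-invariant costs. It gives convergence to the stationary set and stability of isolated minimizers. They also present the absence of an allocation phase as an advantage in dynamic environments. It is therefore natural to ask whether a small, slow motion of the target causes only a small change of the formation.

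Moving targets are handled in~\cite{franchi,fonseca} by laws that prescribe a radius and an angular spacing. The online aggregative methods in~\cite{lionline,camisa} bound the regret for convex costs. Neither line of work covers a nonconvex cost with a manifold of minimizers. A different fragility of gradient formation control, caused by measurement mismatch, is studied in~\cite{mou}.

The closest results concern redundant manipulators. Under pseudoinverse control, a closed task path need not produce a closed joint path~\cite{klein}, and Lie brackets detect this drift~\cite{shamir}. Hausmann~\cite{hausmann} and Hausmann and Rodriguez~\cite{snake} describe the drift of articulated arms and snakes through M\"obius groups. For a planar arm with equal links, closed paths move the configuration only along a curve. We take the holonomy viewpoint from these works. In our problem the ranges change together with the bearings, and the vector fields that move a single robot generate an infinite-dimensional Lie algebra, so those descriptions do not apply. To our knowledge, the reachable set has not been determined before.

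\paragraph*{Contributions}
We consider the encirclement cost of~\cite{source} on its own, as in Scenario~1 and the Monte Carlo campaigns of that paper. We do not include the collision-avoidance filter.

First, we characterize the reachable formations in the slow-target limit, for every $N\ge5$. The sum of the ranges is conserved. Outside a set of codimension two, there is no other obstruction, local or global, even for a target confined to an arbitrarily small disc. The proof computes the Lie algebra at one complex configuration, where $N-2$ robots coincide, and shows that every invariant hypersurface that could separate the state space must pass through it.

Second, we transfer this result to the event-triggered closed loop with heterogeneous robot dynamics, for a small gain, triggering parameter, and target speed. From almost every balanced formation, the target can draw all robots but one arbitrarily close to itself. It can also open an empty sector of nearly $\pi-O(1/N)$ radians in a direction of its choice. The cost remains as close to optimal as desired, and the change persists after the target stops. This does not contradict~\cite{source}. It shows that an extension to moving targets can keep the cost small, but cannot keep the formation near its initial value uniformly over small triggering parameters.

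\paragraph*{Organization}
Section~\ref{sec:setup} describes the closed loop and its slow-target limit. Section~\ref{sec:main} states the results and discusses their sharpness. The proofs are in the Appendix.

\paragraph*{Notation}
The standard basis of the plane is $\be_1,\be_2$, and $J$ is the rotation by $\pi/2$. We set $\phi(\theta)\coloneqq(\cos\theta,\sin\theta)\T$ and $\tau(\theta)\coloneqq J\phi(\theta)$. The Euclidean norm is $|\cdot|$. Dropping the robot index from a variable denotes the stack over all robots. Transposes never involve complex conjugation.

\section{Problem Formulation}\label{sec:setup}

\subsection{Communication and Multi-Robot Models}

The robots communicate over a fixed digraph with weights $a_{ij}\ge0$ and Laplacian $\cL$, which acts blockwise on stacked vectors. Robot $i$ has dynamics $\dot x_i=r_i(x_i,u_i)$, set point $u_i\in\R^2$, and planar position $p_i=C_ix_i$ for a constant matrix $C_i$. We use the graph and plant hypotheses of~\cite{source}, with position set points as in its application.

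\begin{assumption}\label{ass:graph}
The digraph is weight-balanced and strongly connected.
\end{assumption}

\begin{assumption}\label{ass:plant}
Each $r_i$ is globally Lipschitz. There is a globally Lipschitz map $h_i$ with $r_i(h_i(u_i),u_i)=0$ and $C_ih_i(u_i)=u_i$. For constant $u_i$, the equilibrium $h_i(u_i)$ is globally exponentially stable, with constants independent of $u_i$.
\end{assumption}

\subsection{Triggered Encirclement of a Moving Target}

Let $b(t)\in\R^2$ be the target position. The \emph{formation} $q$ consists of the relative positions $q_i\coloneqq p_i-b=\rho_i\phi(\theta_i)$, with ranges $\rho_i>0$. Write $\phi_i\coloneqq\phi(\theta_i)$ and $\tau_i\coloneqq\tau(\theta_i)$, and define
\begin{align*}
\sigma\coloneqq\frac1N\sum_{i}\phi_i,\qquad
G(q_i)\coloneqq\frac{\tau_i\tau_i\T}{\rho_i},\qquad
M_1\coloneqq\sum_i\frac{\tau_i\tau_i\T}{\rho_i},\qquad
M_2\coloneqq\sum_i\frac{\tau_i\tau_i\T}{\rho_i^2}.
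\end{align*}
Here $G(q_i)$ is the Jacobian of $q_i\mapsto\phi_i$. Every robot has the cost $|\sigma|^2$. With the local estimates $s_i\coloneqq w_i+\phi_i$ and $g_i\coloneqq z_i+2s_i$, Algorithm~1 of~\cite{source} becomes
\begin{subequations}\label{eq:loop}
\begin{align}
\dot x_i&=r_i(x_i,u_i),\qquad \dot u_i=-\alpha_1d_i,\qquad d_i\coloneqq G(q_i)g_i,\qquad \dot\xi_i=-\nu\xi_i,\\
\dot w_i&=-\frac1{\alpha_2}\sum_ja_{ij}(\hat s_i-\hat s_j),\qquad
\dot z_i=-\frac1{\alpha_2}\sum_ja_{ij}(\hat g_i-\hat g_j).
\end{align}
\end{subequations}
Hats denote the last transmitted values. The error $e_i=(e_i^s,e_i^g)\coloneqq(s_i-\hat s_i,g_i-\hat g_i)$ is reset by a transmission whenever it is about to violate
\begin{align}\label{eq:trigger}
|e_i|\le\lambda|d_i|+|\xi_i|.
\end{align}

We denote by $\cB$ the manifold of \emph{balanced formations}, those with $\sigma=0$ and with the $\phi_i$ not all parallel. It has dimension $2N-2$. The \emph{total range} is $R\coloneqq\sum_i\rho_i$, and $\cB_\ell\coloneqq\{q\in\cB\mid R=\ell\}$ for $\ell>0$.

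The target starts moving once the team has settled. We call a state \emph{$\bar v$-settled at $q^0\in\cB$} if $\sum_iw_i=\sum_iz_i=0$, every $\xi_i$ is nonzero, \eqref{eq:trigger} holds, and
\begin{align*}
|u_i-b-q_i^0|,\ \ |x_i-h_i(u_i)|,\ \ |s_i|,\ \ |z_i|,\ \ |\xi_i|\ \le\ \bar v\qquad\text{for all }i.
\end{align*}
A run that is initialized as in~\cite{source} and converges to the equilibrium with formation $q^0$ is $\bar v$-settled at all late times.

\subsection{The Slow Model}

If the target is slow, we expect the estimates $g_i$ to agree and the team to stay balanced. Then $\dot p_i=G(q_i)\mu$ for a common vector $\mu$, which is determined by $\dot\sigma=0$. This gives the \emph{slow model}
\begin{align}\label{eq:slow}
\dot b=v,\qquad \dot p_i=G(q_i)\mu,\qquad M_2\mu=M_1v,
\end{align}
which we abbreviate as $\dot q=F(q)v$. Proposition~\ref{prop:track} below justifies it. In polar coordinates it reads
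\begin{align}\label{eq:polar}
\dot\rho_i=-\phi_i\T v,\qquad
\rho_i^2\dot\theta_i+\rho_i\tau_i\T v=\tau_i\T\mu,\qquad
\sum_i\tau_i\dot\theta_i=0.
\end{align}
In particular $\dot R=-N\sigma\T v=0$ on $\cB$, a relation in the spirit of Viviani's theorem.

\section{Formations Reachable by the Target}\label{sec:main}

\subsection{Reachability in the Slow Model}

Our main result is a converse to the conservation of $R$.

\begin{theorem}\label{th:slow}
Let $N\ge5$. Every $\cB_\ell$ is connected and invariant under~\eqref{eq:slow}. There is a relatively closed semialgebraic set $\cD\subset\cB$, which meets each $\cB_\ell$ in codimension at least two, with the following property. Let $\Omega\subseteq\cB_\ell$ be open and connected, let $q^0,q^1\in\Omega\setminus\cD$, and let $\epsilon>0$. Then there is a closed polygonal target path, contained in the disc of radius $\epsilon$ around $b(0)$, along which~\eqref{eq:slow} takes $q^0$ to $q^1$ without leaving $\Omega$.
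\end{theorem}

The proof occupies Appendices~\ref{app:plan}--\ref{app:hyper}.

\subsection{Reachability in the Triggered Closed Loop}

In this subsection, Assumptions~\ref{ass:graph} and~\ref{ass:plant} hold, and $\Omega$ is a connected open subset of $\cB_\ell$ with compact closure in $\cB_\ell$. For $N\ge5$, any two points of $\cB_\ell$ lie in such a set.

\begin{proposition}\label{prop:track}
There is $\bar\alpha_1>0$, depending only on $\Omega$, the graph, and the robots, with the following property. Fix $q^0\in\Omega$ and a polygonal target path along which the solution $\bar q$ of~\eqref{eq:slow} from $q^0$ stays in $\Omega$. There are $\bar\lambda,K>0$ such that, for all
\begin{align}\label{eq:tuning}
\alpha_1\in(0,\bar\alpha_1),\qquad\alpha_2\in(0,1],\qquad\lambda\in(0,\bar\lambda),\qquad\nu>0,
\end{align}
there is $K'>0$ for which the following holds at all sufficiently small $\bar v>0$. If the initial state is $\bar v$-settled at $q^0$, and the target follows the path at speed $\bar v$ and then stops, the solution of~\eqref{eq:loop} exists for all $t\ge0$, has no Zeno behavior, and satisfies
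\begin{align*}
|q(t)-\bar q(t)|\le K\lambda+K'\bar v,\qquad|\sigma(t)|\le K'\bar v.
\end{align*}
\end{proposition}

The proof is in Appendix~\ref{app:track}. In particular, the closed loop conserves the total range up to an error of the same order. Everything else can be prescribed.

\begin{theorem}\label{th:loop}
Let $N\ge5$, $q^0\in\Omega\setminus\cD$, $q^1\in\Omega$, and $\epsilon>0$. There are a closed polygonal path in the disc of radius $\epsilon$ around $b(0)$ and a number $\bar\lambda>0$ such that the following holds for every tuning~\eqref{eq:tuning} and all sufficiently small $\bar v>0$. If the initial state is $\bar v$-settled at $q^0$, and the target follows the path once at speed $\bar v$ and stops at time $T$, then
\begin{align*}
|\sigma(t)|\le\epsilon\ \text{ and }\ \operatorname{dist}(q(t),\Omega)\le\epsilon\quad\text{for all }t\ge0,\qquad
|q(t)-q^1|\le\epsilon\quad\text{for all }t\ge T.
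\end{align*}
\end{theorem}

\begin{IEEEproof}
Use Theorem~\ref{th:slow} to reach a point of $\Omega\setminus\cD$ within $\epsilon/3$ of $q^1$. Then apply Proposition~\ref{prop:track}, with $K\bar\lambda\le\epsilon/3$ and $K'\bar v\le\epsilon/3$.
\end{IEEEproof}

Note that $\bar\alpha_1$ does not depend on $\epsilon$, whereas $\bar\lambda$ does.

\subsection{Consequences and Sharpness}

\paragraph*{What the target can do}
The ranges in $q^1$ are arbitrary positive numbers with sum $\ell$. Hence $N-1$ robots can be brought arbitrarily close to the target, which in the examples of~\cite{source} may be a fire. For even $N$, the set $\cB_\ell$ contains formations arbitrarily close to two antipodal groups, so the target can open an empty sector of any angle less than $\pi$. For odd $N$, put one robot at bearing $\pi/2$, and $(N-1)/2$ robots at each of the bearings $-\beta$ and $\pi+\beta$, where $\sin\beta=1/(N-1)$. This balanced formation has an empty sector of angle $\pi-2\beta$. Both examples can be rotated at will.

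\paragraph*{The hypotheses cannot be relaxed}
For $N=4$, a balanced formation consists of two antipodal pairs, and each pair conserves its own sum of ranges. For $N=3$, the cyclic order of the robots cannot change. Under~\eqref{eq:slow}, coincident robots remain coincident. Thus $\cD$ must contain the sets $\{q_i=q_j\}$, and its codimension is exactly two.

\paragraph*{Small discs need long paths}
For a closed path, integration by parts gives $q^1-q^0=-\int(\frac{d}{dt}F(q))(b-b(0))\,dt$. Within a relatively compact $\Omega$, the path length is therefore at least a constant times $|q^1-q^0|/\epsilon$.

\paragraph*{A remedy in the slow model}
Suppose that each robot also applies the radial velocity that holds its range at a common value $\rho^\star$. Then $M_1=\rho^\star M_2$, so $\mu=\rho^\star v$ and $\dot p_i=v$. The team translates rigidly with the target, and no bearing has to be assigned.

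\section{Conclusion}

For five or more robots driven by the circular variance alone, a slow target controls almost every balanced formation up to its total range. The triggered closed loop inherits this property for small enough parameters. A small cost therefore says little about the formation once the target moves. We have not treated monitoring and danger costs, safety filters, or a triggering parameter that is fixed before the maneuver is chosen.

\appendix

\subsection{Proof of Theorem~\ref{th:slow}}\label{app:plan}

We pass to complex positions, ranges, and angles. Let $V$ be the set of $\theta\in(\C/2\pi\mathbb Z)^N$ with $\sum_i\phi_i=0$ and with the $\phi_i$ not all parallel. In the variables $\zeta_j=e^{\mathrm i\theta_j}$, it is a smooth algebraic variety of pure dimension $N-2$. Let $\cM\coloneqq\C^2\times\C^N\times V$, with points $\px=(b,\rho,\theta)$ and positions $p_i=b+\rho_i\phi_i$.

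A tangent vector $(v,\dot\rho,\dot\theta)$ is \emph{admissible} if it satisfies~\eqref{eq:polar} for some $\mu\in\C^2$. This $\mu$ is unique, because the $\tau_i$ span the plane. The last two relations in~\eqref{eq:polar} are $N+2$ linear equations in the $N+4$ unknowns $(v,\mu,\dot\theta)$. A point is \emph{regular} if these equations have full rank there. At a regular point, each admissible vector extends to a local holomorphic admissible field.

Let $\cM^\circ$ be the subset where all $\rho_i\ne0$ and $\det M_2\ne0$. On $\cM^\circ$, the inputs $v=\be_1,\be_2$ define algebraic vector fields $X_1,X_2$. They are tangent to the level sets of $R$, which have dimension $2N-1$. Let $D\subset\cM^\circ$ be the algebraic set where $X_1,X_2$ and their iterated brackets span fewer than $2N-1$ dimensions. The dimension of this span is constant along the flows of the analytic fields $X_1,X_2$~\cite{nagano}, so these flows preserve $D$. So do translations, rotations, and scalings of the whole configuration.

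We single out one point. Put $m\coloneqq N-2\ge3$ and $\kappa\coloneqq m-1$, and choose $\chi$ with $\cos\chi=-m/2$. The angle $\chi$ is not real, and $\sin\chi\cos\chi\ne0$. Let $\chi_i=0$ for $i\le m$, $\chi_{N-1}=\chi$, and $\chi_N=-\chi$. Then $\sum_i\phi(\chi_i)=0$. Define $\px(\psi)\in\cM$ by
\begin{align}\label{eq:circle}
b=\phi(2\psi),\qquad\rho_i=2\sin(\chi_i-\psi),\qquad\theta_i=\chi_i+\psi+\pi/2.
\end{align}
Here $R=0$, and $p_i=\phi(2\chi_i)$ does not depend on $\psi$. Let $\px^\star\coloneqq\px(\pi/4)$. At this point all ranges are nonzero, $\sum_i\rho_i^2=2N$, and
\begin{align*}
\det M_2=\frac{m\sin^2\chi\,\sum_i\rho_i^2}{(\rho_1\rho_{N-1}\rho_N)^2}\ne0.
\end{align*}
Hence $\px^\star\in\cM^\circ$. The bearings of robots $1$, $N-1$, and $N$ are pairwise nonparallel. In particular, $\theta_1,\dots,\theta_m$ are local coordinates on $V$ there.

\begin{lemma}\label{lem:V}
The variety $V$ is irreducible, and its subset of real angles is connected.
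\end{lemma}

\begin{lemma}\label{lem:local}
Near $\px^\star$, the set $D$ is contained in $\bigcup_{i<j\le m}\{p_i=p_j\}$.
\end{lemma}

\begin{lemma}\label{lem:hyper}
The set $D$ has no irreducible component of codimension one.
\end{lemma}

These lemmas imply the theorem. The set $\cB_\ell$ is the product of an open simplex and the real part of $V$, so it is connected. Since $\cM^\circ$ is irreducible and $D\ne\cM^\circ$, the set $D$ has codimension at least two. Let $\cD$ consist of the $q\in\cB$ with $(b,q)\in D$, a condition that does not depend on $b$. The real dimension of the real points of a variety is at most its complex dimension. Hence $\cD$ has codimension at least two in $\cB$ and, by scale invariance, in each $\cB_\ell$.

It follows that $\Omega\setminus\cD$ is connected. The fields $X_1,X_2$ are bracket generating on its product with the open disc of radius $\epsilon$. The Chow--Rashevskii theorem~\cite{agrachev} states that any two points of a connected manifold are joined by finitely many arcs of a bracket-generating family, followed in either direction. Applying it to $(b(0),q^0)$ and $(b(0),q^1)$ gives the required path. \hfill$\blacksquare$

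\subsection{Proof of Lemma~\ref{lem:V}}

Let $s_\pm\coloneqq\sum_{j\le m}\zeta_j^{\pm1}$. The function $s_-$ does not vanish identically on the irreducible hypersurface $\{s_+=0\}$ of $(\C^*)^m$, as the point $(1,\dots,1,1-m)$ shows. On $V$, the conditions $s_+=0$ and $s_-=0$ are both equivalent to $\zeta_{N-1}=-\zeta_N$. This part of $V$ has dimension at most $(m-2)+1<N-2$, so it contains no component.

On the rest of $V$, the numbers $\zeta_{N-1},\zeta_N$ are the roots of $\zeta^2+s_+\zeta+s_+/s_-$. The discriminant $s_+(s_+s_--4)/s_-$ has a simple zero along $\{s_+=0\}$, so it is not a square. The double cover is therefore irreducible, and so is $V$.

The real solutions of $\sum_i\phi_i=0$, modulo rotation, form the space of planar equilateral $N$-gons. A planar polygon space is disconnected only if there are three sides any two of which exceed half the perimeter~\cite{kapovich}. That is not the case here. It remains to remove the collinear polygons. These are finitely many and occur only for even $N$. Near one of them, write $\phi_i=\varsigma_i\phi(t_i)$ with signs $\varsigma_i$ that sum to zero. The form $\sum_i\varsigma_it_i^2$ on $\{\sum_i\varsigma_it_i=0\}$, modulo constant vectors, has signature $(N/2-1,N/2-1)$. By the Morse lemma, the polygon space is locally the zero cone of this form. For $N\ge6$, the punctured cone is connected, so the removal preserves connectedness. \hfill$\blacksquare$

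\subsection{Proof of Lemma~\ref{lem:local}}

Near $\px^\star$, let $\Gamma$ be the submanifold where $p_1=\dots=p_m$ and $R=0$. The fields $X_1,X_2$ are tangent to $\Gamma$. The five scalar functions $(b,\theta_N,\rho_{N-1},\rho_N)$ are coordinates on $\Gamma$. Together with $p_i-p_1$ for $2\le i\le m$, they are coordinates on each nearby level set of $R$.

\emph{Step 1: brackets on $\Gamma$.}
Since $\sin2\chi\ne0$, each point of $\Gamma$ near $\px^\star$ is uniquely of the form $\gamma\cdot\px(\psi)$, where $\gamma$ is a similarity near the identity and $\psi$ is near $\pi/4$. In these coordinates, $X\coloneqq\partial_\psi$ moves only the target. It is admissible with $\mu=0$. To find a second admissible field, set
\begin{align*}
\mu(\psi)&\coloneqq2(m-2)\sin2\psi\;\phi(\psi)+2m(\kappa-\cos2\psi)\,\tau(\psi),\\
S_\psi(p)&\coloneqq p-\kappa\be_1+e^{2\psi J}(\be_1-\kappa p).
\end{align*}
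For every $i$, we have $\sin2\chi_i=-m\sin\chi_i$ and $\kappa-\cos2\chi_i=(m-2)\cos\chi_i$. At $\px(\psi)$ we have $\tau_i=-\phi(\chi_i+\psi)$, and therefore
\begin{align*}
-2\rho_i\tau_i\T(b-\kappa\be_1)
=2\sin2\chi_i\,(\cos2\psi-\kappa)+2\sin2\psi\,(\kappa-\cos2\chi_i)
=-\tau_i\T\mu(\psi).
\end{align*}
The matrix $2\tau_i\tau_i\T-I$ is the reflection $\phi(t)\mapsto\phi(2\chi_i+2\psi-t)$. Consequently,
\begin{align*}
G(q_i)\mu(\psi)=2\tau_i\tau_i\T(b-\kappa\be_1)=S_\psi(p_i).
\end{align*}
Moving the robots and the target by the infinitesimal similarity $S_\psi$ preserves balance. This motion is thus admissible, with multiplier $\mu(\psi)$. Transporting it by $\gamma$ gives an admissible field $Y$ on $\Gamma$. For fixed $\psi$, it is the left-invariant field $S_\psi$ on the similarity group.

The fields $\operatorname{ad}_X^kY$ correspond to $\partial_\psi^kS_\psi$. They span
\begin{align*}
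p-\kappa\be_1,\qquad\be_1-\kappa p,\qquad J(\be_1-\kappa p).
\end{align*}
The first two combine to the translation $(1-\kappa^2)\be_1$, which is nonzero because $\kappa\ge2$. Its bracket with the third is a nonzero translation along $\be_2$. We obtain all four infinitesimal similarities. Hence $X$, $Y$, and their brackets span $T_{\px^\star}\Gamma$.

\emph{Step 2: a test robot near the cluster.}
Lift an admissible field $W$ with multiplier $\mu$ to $\hat W\coloneqq W+(G(p-b)\mu)\cdot\partial_p$. Here $p$ is an extra point near $p_1$, and its range is the branch close to $\rho_1$. Each element of the Lie algebra generated by $\hat X_1,\hat X_2$ has the form $\hat W=W+f(\px,p)\cdot\partial_p$. It satisfies
\begin{align}\label{eq:graph}
Wp_i=f(\px,p_i)\qquad(i\le m),
\end{align}
because the generators are tangent to the graphs $\{p=p_i\}$.

Let $\fj$ be the Lie algebra of jets of order $m-1$ of planar vector fields that vanish at $p_1$. Associate with $\hat W$ the vector $W(\px^\star)$ and the jet of $f(\px^\star,\cdot)-f(\px^\star,p_1)$. These pairs form a linear subspace $\cE\subseteq T_{\px^\star}\Gamma\oplus\fj$. We claim that equality holds.

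On $\Gamma$, the fields $X,Y$ are holomorphic combinations of $X_1,X_2$. Hence $\cE$ contains the pairs associated with $\hat X$, $\hat Y$, and their brackets. By Step~1, it suffices to prove that $\fk\coloneqq\{j\mid(0,j)\in\cE\}$ equals $\fj$. The space $\fk$ is a Lie subalgebra, since fields with $W(\px^\star)=0$ are tangent to the fiber over $\px^\star$ and vanish at $p_1$ by~\eqref{eq:graph}.

Let $j(\psi)$ be the jet at $p_1=\be_1$ of $p\mapsto G(p-\phi(2\psi))\mu(\psi)$, without its constant term. With $\rho_1=-2\sin\psi$, it is meromorphic in $\psi$. Since $\hat X=\partial_\psi$, all derivatives of $\psi\mapsto(S_\psi,j(\psi))$ at $\pi/4$ belong to $\cE$. By analytic continuation, so do its Laurent coefficients at $\psi=0$. The first component has no pole. Therefore the polar coefficients $j_{-1},j_{-2},\dots$ of $j$ belong to $\fk$.

The field $G(p-b)\mu$ is the gradient in $p$ of $\mu\T\phi$, where $\phi$ is the bearing of $p$. Its linear part at $p_1$ is
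\begin{align*}
-\frac{(\phi_1\T\mu)\,\tau_1\tau_1\T+(\tau_1\T\mu)(\tau_1\phi_1\T+\phi_1\tau_1\T)}{\rho_1^2}
=-\frac{m-2}{2}\left[\frac{m}{\psi^2}\,\be_1\be_1\T+\frac{m+2}{\psi}\,(\be_1\be_2\T+\be_2\be_1\T)\right]+O(1),
\end{align*}
where we used $\phi_1=\tau(\psi)$ and $\tau_1=-\phi(\psi)$. The two matrices on the right generate $\mathfrak{gl}_2$.

The coefficient $j_{-3}$ has no linear part. To find its quadratic part, put $y=p-p_1$. At $\psi=0$ we have $\phi_1=\be_2$, and $\mu$ is a nonzero multiple of $\be_2$. Moreover,
\begin{align*}
\frac{\rho+y_2}{\sqrt{y_1^2+(\rho+y_2)^2}}=1-\frac{y_1^2}{2\rho^2}+\frac{y_1^2y_2}{\rho^3}+O(|y|^4).
\end{align*}
Thus the quadratic part of $j_{-3}$ is a nonzero multiple of $2y_1y_2\partial_1+y_1^2\partial_2$.

Let $\mathcal W_d$ be the space of homogeneous planar fields of degree $d$. Let $\fk_d\subseteq\mathcal W_d$ consist of the degree-$d$ parts of those elements of $\fk$ that have no terms of lower degree. We have $\fk_1=\mathfrak{gl}_2$, so each $\fk_d$ is a $\mathfrak{gl}_2$-submodule. The space $\mathcal W_d$ is the sum of two irreducible modules of different dimensions: the divergence-free fields and the multiples of $y_1\partial_1+y_2\partial_2$. A field in neither summand therefore generates $\mathcal W_d$.

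The quadratic field found above is in neither summand, so $\fk_2=\mathcal W_2$. The same is true of $[y_1^d\partial_2,y_2^2\partial_2]=2y_1^dy_2\partial_2$. By induction, $\fk_d=\mathcal W_d$ for all $d\le m-1$. This proves the claim.

\emph{Step 3: separating the cluster.}
For a holomorphic $f$ on a ball that contains $p_1,\dots,p_m$, the Kergin interpolant~\cite{kergin,micchelli} is
\begin{align*}
\mathcal Kf(p)=\sum_{k=0}^{m-1}\int_{\Delta_k}\mathrm D^kf(t_0p_1+\dots+t_kp_{k+1})[p-p_1,\dots,p-p_k]\,dt,
\end{align*}
where $\Delta_k$ is the standard simplex, of volume $1/k!$. This polynomial has degree at most $m-1$ and agrees with $f$ at the nodes. It depends continuously on the nodes, and equals the Taylor polynomial when they coincide.

At a point $\px$, map $\hat W$ to the derivatives of $(b,\theta_N,\rho_{N-1},\rho_N)$ along $W$, together with $\mathcal Kf(\px,\cdot)$ modulo constants. By Step~2, this linear map is onto at $\px^\star$. By continuity, applied to finitely many $\hat W$, it is onto at all nearby points.

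If $p_1,\dots,p_m$ are distinct, polynomials of degree $m-1$ take arbitrary values at them. By~\eqref{eq:graph}, we can then prescribe the derivatives of all $2N-1$ coordinates on the level set of $R$. Hence $\px\notin D$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:hyper}}\label{app:hyper}

Call a hypersurface \emph{invariant} if all local holomorphic admissible fields are tangent to it. It is enough to check this on a dense subset of the hypersurface. If $P$ is a reduced local equation, tangency of $W$ means that $P$ divides $WP$, as in the classical theory of Darboux polynomials.

Suppose that $D$ has a component of codimension one, and let $Z$ be its closure in $\cM$. Flows and connected symmetry groups that preserve $D$ preserve each of its components. Thus $Z$ is invariant. It is also preserved by translations of $b$, by common shifts of the angles, and by scalings of $\rho$. Lemma~\ref{lem:local} gives $\px^\star\notin Z$. We will merge the first $m$ robots one at a time and deduce that $\px^\star\in Z$.

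\emph{Step 1: $Z$ contains $\{\rho=0\}$.}
Since $Z$ is closed and scale invariant, it suffices to show that its projection to $V$ is dense. Otherwise $Z=\C^2\times\C^N\times Z_0$ for a hypersurface $Z_0\subset V$. At a smooth point of $Z_0$, choose nonparallel $\tau_i,\tau_k$. The remaining angles are coordinates on $V$, so the tangent space of $Z_0$ has an equation $\sum_{j\ne i,k}c_j\dot\theta_j=0$ with $c\ne0$.

Take $\rho_i=\rho_k=0$ and all other ranges nonzero. For each $v$, system~\eqref{eq:polar} has a unique solution, with $\mu=0$ and $\dot\theta_j=-\tau_j\T v/\rho_j$ for $j\ne i,k$. The point is therefore regular. Invariance gives $\sum_jc_j\tau_j/\rho_j=0$ for all choices of the nonzero ranges. This forces $c=0$, a contradiction.

\emph{Step 2: the collision strata.}
Restrict $(\theta_1,\dots,\theta_m)$ to a small polydisc around its value at $\px^\star$, and leave $b$ and $\rho$ free. For $1\le k\le m$, let $\cM_k$ be the connected submanifold on which the first $k$ robots share their range and their angle. We regard these robots as one robot of weight $k$. Admissibility, regularity, and invariance on $\cM_k$ refer to~\eqref{eq:polar} with this weight in the sum.

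The set $Z_k\coloneqq Z\cap\cM_k$ is nonempty by Step~1, and it omits $\px^\star$. It is thus a hypersurface of $\cM_k$. We show by induction that it is invariant. This is known for $k=1$. Assume it for some $k<m$.

In Steps~3 and~4, we give the label $1$ to the robot of weight $k$ and the label $2$ to the next robot. Put
\begin{align*}
r\coloneqq\rho_2,\qquad\eta\coloneqq\rho_1-\rho_2,\qquad\delta\coloneqq\theta_1-\theta_2.
\end{align*}
Then $\cM_{k+1}=\{\eta=\delta=0\}$. The equations degenerate on its hypersurface $\Sigma\coloneqq\{r=\eta=\delta=0\}$, which we treat first.

\emph{Step 3: $Z_k$ does not contain $\Sigma$.}
Write $\phi=\phi_2$ and $\tau=\tau_2$. Let $M_1',M_2'$ be the sums that define $M_1,M_2$, with robots $1$ and $2$ omitted. We work near a point of $\Sigma$ where the other ranges are nonzero, and where $\phi\T M_2'\phi$, $\phi\T M_1'\phi$, and $\tau\T M_1'\phi$ are nonzero. Such points exist because $\sin\chi\cos\chi\ne0$, so the last robot contributes a nonzero term to each of these sums. Set
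\begin{align*}
c\coloneqq\frac{M_1'\phi}{\phi\T M_2'\phi},\qquad c_\phi\coloneqq\phi\T c\ne0,\qquad c_\tau\coloneqq\tau\T c\ne0.
\end{align*}

After we eliminate the angular velocities of the other robots, the balance equation and the equation of robot $2$ read
\begin{align*}
k\tau_1(\dot\theta_2+\dot\delta)+\tau\dot\theta_2+M_2'\mu=M_1'v,\qquad
\tau\T\mu=r^2\dot\theta_2+r\tau\T v.
\end{align*}
They determine $(\mu,\dot\theta_2)$ as a linear function of $(v,\dot\delta)$ with holomorphic coefficients. On $\Sigma$ they give $\mu=(c\T v)\phi$. The one remaining equation is
\begin{align*}
(\tau_1-\tau)\T\mu=\rho_1^2\dot\delta+(\rho_1^2-r^2)\dot\theta_2+(\rho_1\tau_1-r\tau)\T v.
\end{align*}
Let $\fm$ be the ideal generated by $r,\eta,\delta$. Since $\tau_1-\tau=-\delta\phi+O(\delta^2)$, this equation has the form
\begin{align*}
A\dot\delta+B\T v=0,\qquad A\in\fm^2,\qquad B\equiv\eta\tau+\delta c\pmod{\fm^2}.
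\end{align*}
It has three evident holomorphic solutions. Using $\dot r=-\phi\T v$ and $\dot\eta=-(\phi_1-\phi)\T v$, we obtain the following admissible fields:
\begin{align*}
\begin{array}{c|c|ccc}
 &(v,\dot\delta)&\dot r\bmod\fm^2&\dot\delta\bmod\fm^2&\dot\eta\bmod\fm^3\\\hline
W_0&(JB,\,0)&\eta+c_\tau\delta&0&-c_\phi\delta^2\\
W_1&(A\phi,\,-B\T\phi)&0&-c_\phi\delta&0\\
W_2&(A\tau,\,-B\T\tau)&0&-\eta-c_\tau\delta&0
\end{array}
\end{align*}
Their components along the remaining coordinates lie in $\fm$.

Expand a reduced local equation $P$ of $Z_k$ in powers of $(r,\delta,\eta)$, with coefficients that are functions on $\Sigma$. (If the point is not in $Z_k$, there is nothing to prove.) For $\omega\in[1,2]$, give these variables the weights $(1,1,\omega)$, and let $P_\omega$ be the part of $P$ of lowest weight. None of the three fields lowers weights, and $P$ divides $W_jP$. Hence $P_\omega$ is an eigenvector of the weight-preserving part of each $W_j$, with an eigenvalue that is a function on $\Sigma$.

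For $W_1$, that part is $-c_\phi\delta\partial_\delta$. Thus $P_\omega=\delta^aQ(r,\eta)$ for some $a\ge0$ and some polynomial $Q$. For $W_0$, that part is
\begin{align*}
(\eta+c_\tau\delta)\partial_r\quad(\omega=1),\qquad
c_\tau\delta\partial_r\quad(1<\omega<2),\qquad
c_\tau\delta\partial_r-c_\phi\delta^2\partial_\eta\quad(\omega=2).
\end{align*}
These operators are nilpotent on polynomials of a given weight, so they annihilate $P_\omega$. In every case $\partial_rQ=0$. For $\omega=2$, comparing powers of $\delta$ also gives $\partial_\eta Q=0$.

Therefore $P_\omega$ consists of a single monomial $\delta^a\eta^{a'}$, with $a'=0$ if $\omega=2$. If $\omega=1$, the field $W_2$ makes this monomial an eigenvector of $(\eta+c_\tau\delta)\partial_\delta$, which forces $a=0$. A unique monomial of lowest weight is locally constant in $\omega$, so it is the same on all of $[1,2]$. Hence $a=a'=0$, and $P$ does not vanish identically on $\Sigma$.

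\emph{Step 4: $Z_{k+1}$ is invariant.}
At points of $\cM_{k+1}\setminus\Sigma$, system~\eqref{eq:polar} forces $\dot\eta=\dot\delta=0$. The admissible vectors of $\cM_k$ and of $\cM_{k+1}$ therefore agree there. We claim that these points are regular for $\cM_k$, outside a set of codimension two in $\cM_{k+1}$. We may discard the points where two ranges vanish.

Suppose that exactly one range $\rho_j$ vanishes. Then $v$ determines the solution uniquely, provided that $\phi_j\T M_2^{(j)}\phi_j\ne0$, where $M_2^{(j)}$ omits robot $j$. This holds generically on $\{\rho_j=0\}$.

Suppose that no range vanishes. The system reduces to $M_2\mu=M_1v$, which has full rank unless $\det M_1=\det M_2=0$. Fix the angles, and regard both determinants as polynomials in the reciprocal ranges on $\cM_{k+1}$. Three of the bearings are pairwise nonparallel. Hence $\det M_1$ is a quadratic form of rank three, so it is irreducible. Its three cross terms among those robots are nonzero, so sign changes of the variables produce at least three nonproportional forms. The nonzero quartic $\det M_2$ is even in every variable. If $\det M_1$ divided it, so would all three forms, which is impossible. The two determinants are thus coprime, and the claim follows.

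By Step~3, no component of $Z_{k+1}$ equals $\Sigma$. At a generic point of $Z_{k+1}$, every admissible vector therefore extends to an admissible field on $\cM_k$. The flow of this field preserves both $Z_k$ and $\cM_{k+1}$, and hence $Z_{k+1}$. This completes the induction.

\emph{Step 5: three robots.}
We return to the original labels. On $\cM_m$, the angles vary only by a common shift. Hence $Z_m$ is given by a conical surface in the three ranges $(\rho_1,\rho_{N-1},\rho_N)$. Let $I_0\coloneqq\sum_{i=1}^N\rho_i^2$ and $q_0\coloneqq\sum_{i=1}^N\rho_i\phi_i$. The only linear relation among the three distinct vectors $\tau_i$ is $\sum_{i=1}^N\tau_i=0$. A velocity $v$ and a common angular velocity $\dot\theta$ are therefore admissible exactly when
\begin{align*}
I_0\,\dot\theta+(Jq_0)\T v=0.
\end{align*}
The field $(v,\dot\theta)=(q_0,0)$ gives $\dot I_0=-2q_0\T q_0$. This is a quadratic form of rank two in the ranges, whereas $I_0$ has rank three. Thus the irreducible hypersurface $\{I_0=0\}$ is not invariant, and it is not a component of $Z_m$.

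At a generic point of a component of $Z_m$, we then have $I_0\ne0$, and $v$ is free. The resulting vectors $\dot\rho$ span the plane $\dot R=0$. The component is therefore a level set of $R$. By scale invariance, it is $\{R=0\}$. This set contains $\px^\star$, which is the desired contradiction. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:track}}\label{app:track}

As in~\cite{source}, we treat the triggering errors as perturbations. Let $L$ be the length of the path. Define
\begin{align*}
y_i\coloneqq u_i-b,\qquad\sigma_y\coloneqq\sigma(y),\qquad E\coloneqq|x-h(u)|,\qquad
\tilde s_i\coloneqq s_i-\sigma,\qquad\tilde g_i\coloneqq g_i-2\sigma=z_i+2\tilde s_i.
\end{align*}
Choose $r_0>0$ so that the ranges and the eigenvalues of $M_2$ are bounded away from zero on the closed $r_0$-neighborhood of $\Omega$ in $\R^{2N}$. We work on any bounded interval $[0,t_*]$ on which the solution exists, and on which $q$ and $y$ stay within $r_0$ of $\bar q$.

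The symbol $\|\cdot\|$ denotes either the $L^1$ or the $L^\infty$ norm on this interval. Constants $C$ depend only on $\Omega$, the graph, and the robots. Constants in $O(\cdot)$ may also depend on $L$ and on the tuning, but not on $t_*$ or $\bar v$. We assume $\alpha_1\le1$.

\emph{Step 1: small-gain bounds.}
Compare each robot, over a window $[t_0,t]$ of bounded length, with the solution for the frozen input $u(t_0)$. Assumption~\ref{ass:plant} and Gronwall's inequality give
\begin{align*}
E(t)\le c_1e^{-c_2(t-t_0)}E(t_0)+C\int_{t_0}^t|\dot u|,
\end{align*}
where $c_1,c_2$ are the stability constants. Iterate this over windows on which the first factor is at most $1/2$. The result bounds $E$ by a decaying initial term plus the convolution of $|\dot u|$ with a decaying exponential. Since $|\dot p|+|q-y|\le CE$, we get
\begin{align}\label{eq:b1}
\|E\|+\|\dot p\|\le C\alpha_1\|d\|+O(\bar v).
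\end{align}

Weight balance preserves $\sum_iw_i=\sum_iz_i=0$. Thus $\tilde s$ and $z$ lie in the zero-sum subspace, on which $-\cL$ is Hurwitz by Assumption~\ref{ass:graph}. If $\Pi$ denotes the orthogonal projection onto this subspace, then
\begin{align}\label{eq:trackers}
\dot{\tilde s}=-\alpha_2^{-1}\cL(\tilde s-e^s)+\Pi\dot\phi,\qquad
\dot z=-\alpha_2^{-1}\cL(z+2\tilde s-e^g).
\end{align}
Using $\alpha_2\le1$, the bound $|\dot\phi|\le C(|\dot p|+|\dot b|)$, \eqref{eq:trigger}, and~\eqref{eq:b1}, we obtain
\begin{align}\label{eq:b2}
\|z\|+\|\tilde g\|\le C(\alpha_1+\lambda)\|d\|+C\|\dot b\|+O(\bar v).
\end{align}

Write $d_i=2G(y_i)\sigma_y+\Delta_i$, where $|\Delta|\le C(E+|\tilde g|)$. Then
\begin{align*}
N\dot\sigma_y=-2\alpha_1M_2(y)\sigma_y-\alpha_1\sum_iG(y_i)\Delta_i-M_1(y)\dot b.
\end{align*}
The matrix $M_2(y)$ is uniformly positive definite. Together with~\eqref{eq:b1} and~\eqref{eq:b2}, this yields
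\begin{align*}
\|\sigma_y\|+\|d\|\le C(\alpha_1+\lambda)\|d\|+C\|\dot b\|/\alpha_1+O(\bar v).
\end{align*}
Take $C\ge1$ in this inequality, set $\bar\alpha_1\coloneqq1/(4C)$, and require $\bar\lambda\le1/(4C)$. The first term on the right can then be absorbed, so that $\alpha_1\|d\|\le C\|\dot b\|+O(\bar v)$.

Now $\|\dot b\|_\infty\le\bar v$ and $\|\dot b\|_1\le L$. It follows that $E,z,g,\sigma_y,\sigma$ are $O(\bar v)$ in $L^\infty$, that $E$ and $\dot y$ are $O(1)$ in $L^1$, and that
\begin{align}\label{eq:b3}
\alpha_1\|e\|_1\le C\lambda L+O(\bar v).
\end{align}

\emph{Step 2: comparison with the slow model.}
With $\mu\coloneqq-2\alpha_1\sigma$, we have $\dot u_i=G(y_i)\mu+f_i$, where
\begin{align*}
f_i=-\alpha_1G(y_i)\tilde g_i-\alpha_1\big(G(q_i)-G(y_i)\big)g_i.
\end{align*}
The last term is bounded by $CE|g|$, so it is $O(\bar v)$ in $L^1$. By~\eqref{eq:trackers}, $\tilde g=\Pi e^g-\alpha_2\cL^{-1}\dot z$, with the inverse taken on the zero-sum subspace. Solve the identity
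\begin{align*}
N\dot\sigma_y=M_2(y)\mu+\sum_iG(y_i)f_i-M_1(y)\dot b
\end{align*}
for $\mu$, and substitute the result into $\dot u$. Using~\eqref{eq:b3}, we find
\begin{align*}
\dot y=F(y)\dot b+H_1(y)\dot\sigma_y+H_2(y)\dot z+\tilde f,\qquad\|\tilde f\|_1\le C\lambda L+O(\bar v).
\end{align*}
Here $H_1,H_2$ are smooth, and $F$ is extended off $\cB$ by the formulas in~\eqref{eq:slow}.

Integrate the two middle terms by parts. Their integrals are $O(\bar v)$, because $\sigma_y$ and $z$ are $O(\bar v)$ and $\|\dot y\|_1=O(1)$. Gronwall's inequality now gives
\begin{align*}
|y-\bar q|+|q-\bar q|\le CLe^{CL}\lambda+O(\bar v)\qquad\text{on }[0,t_*].
\end{align*}
For small $\bar\lambda$ and $\bar v$, the right-hand side is less than $r_0/2$. Hence neither $q$ nor $y$ can reach distance $r_0$ from $\bar q$.

Finally, on a bounded time interval, $|\xi_i|$ is bounded away from zero and $\dot e_i$ is bounded between events. Only finitely many events occur on such an interval. The solution thus exists for all $t\ge0$, and the estimates hold throughout. \hfill$\blacksquare$

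\end{document}
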